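# The Limits of Majorization Bounds for a Whole Output-Queued Switch

Claude

*Autonomous unpublished manuscript*

***Abstract*—In an output-queued switch with independent Bernoulli arrivals, equal input rates and prescribed output loads below one, majorization singles out a routing matrix which is the worst at every output. We determine how far this matrix can be from the worst for the switch as a whole. For the tail exponent of the time until some queue exceeds $b$, the largest possible ratio tends, as the number of inputs grows, to a constant $C_b$. We show that $C_1=1/(1-\log 2)$ and that $C_b=4-8/(3b)+O(b^{-2})$ as $b\to\infty$. For the logarithm of the equilibrium probability that no queue exceeds $b$, the ratio is unbounded. We also prove lower bounds on both probabilities for arbitrary input rates.**

***Index Terms*—Buffer overflow, crossbar switches, Lorentzian polynomials, majorization, output queueing.**

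## I. Introduction

Majorization is a natural tool for identifying the worst traffic that given port loads allow. Kim and Makowski [5], [6] used it for nonblocking switches with $K$ inputs and $L$ output queues, and the wish for guarantees depending only on port loads appears earlier in Liew and Lee [7]. Suppose that the inputs have equal rates and that the output loads $\rho_1,\cdots,\rho_L$ are prescribed. By [5, Sec. IV], the routing matrix $\mathbf R^-$ with identical rows then maximizes *each* output queue in the increasing convex ordering.

These comparisons are one-dimensional. In this paper we ask how far they extend to events involving all the outputs. Assume $0<\rho_\ell<1$ for all $\ell$, let $\tau_b$ be the first time that some queue exceeds the integer $b\ge1$, and define the *overflow rate*

$$\Gamma_b(\mathbf R)\equiv-\lim_{T\to\infty}T^{-1}\log\mathbf P[\tau_b>T].$$

For $K>b$, let $C_{b,K}$ be the supremum of $\Gamma_b(\mathbf R)/\Gamma_b(\mathbf R^-)$ over all switches with $K$ equally loaded inputs, where $\mathbf R$ and $\mathbf R^-$ give the same output loads. We prove that

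$$\lim_{K\to\infty}C_{b,K}=C_b,\qquad C_b=4-\frac{8}{3b}+O(b^{-2})\quad(b\to\infty).\tag{1}$$

Thus a matrix which is no worse than $\mathbf R^-$ at any single output can have almost four times its overflow rate. For large $b$ and $K$ large in terms of $b$, the factor cannot exceed four.

In equilibrium there is no such factor. With $n$ outputs of load $\rho$ and $b(1-\rho)$ small, the probability that no queue exceeds $b$ can be $\exp(-\Theta(n/(b(1-\rho))))$, and no smaller. The product of the marginal probabilities is at least $(b(1-\rho)/2)^n$.

Negative association [4] bounds such joint probabilities from above by products. Our bounds go the other way and rest on Gurvits's extension of the van der Waerden inequality [3] and on the work of Brändén and Huh [2]. The closest earlier result known to us is the inequality of Anari and Oveis Gharan for real stable polynomials [1, Th. 1.1], which covers Theorem 2 below for one slot and $b=1$.

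The constant in (1) comes from a problem about a single queue. Let $J_b(x)$ be the overflow rate of the queue $Q_t=[Q_{t-1}-1]^++\xi_t$, $Q_0=0$, with i.i.d. Poisson batches $\xi_t$ of mean $x>0$. Set

$$\kappa(\rho,x)\equiv x-\rho-\rho\log\frac x\rho,\qquad I_b(\rho)\equiv\sup_{x>0}\,\bigl(J_b(x)-\kappa(\rho,x)\bigr),\qquad C_b\equiv\sup_{0<\rho<1}\frac{I_b(\rho)}{J_b(\rho)}.$$

This problem is treated in Section II. The switch is described in Section III, and its bounds are derived in Section IV.

Throughout, $\varepsilon\equiv1-\rho$. For a probability distribution $\nu$ on $\mathbb N^T$, we write $H_\rho(\nu)$ for its relative entropy with respect to the law of $T$ i.i.d. Poisson random variables (rv's) of mean $\rho$.

## II. The Main Analytic Results

*Theorem 1:*

1) If $b$ and $\rho$ vary so that $\rho^b\to0$, then $I_b(\rho)/J_b(\rho)\to1$. For fixed $b$, we have $J_b(\rho)\sim\rho^{b+1}/(b+1)!$ as $\rho\to0$.
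2) Every $C_b$ is finite, and $C_1=1/(1-\log2)$.
3) As $b\to\infty$, we have $C_b=4-\frac8{3b}+O(b^{-2})$.

In particular, the $C_b$ are bounded, and $C_b<4$ for all large $b$. We have not proved that $C_b\le4$ for every $b$.

Some preparation is needed. For $0\le i,j\le b$, put $k=j-[i-1]^+$ and $M_x(i,j)\equiv e^{-x}x^k/k!$, taken as zero if $k<0$. This matrix is irreducible with spectral radius $e^{-J_b(x)}$. Let $h$ be its positive right eigenvector. The *twisted chain* (the Doob transform) has transition probabilities

$$e^{J_b(x)}M_x(i,j)h(j)/h(i),\tag{2}$$

and each of its transitions carries the batch $k$. Its stationary mean batch $m(x)$ equals the stationary probability of a nonzero state, so $m(x)<1$. Differentiating the simple eigenvalue gives

$$xJ_b'(x)=x-m(x).\tag{3}$$

Set $Y_b(x)\equiv J_b(x)-\kappa(1,x)$. By (3), $Y_b$ is strictly increasing. It is at most $1$, since batches all equal to one cause no overflow. It is also concave in $\log x$, because $e^{xT}$ times the probability of no overflow in $T$ slots is a polynomial in $x$ with nonnegative coefficients. The function to be maximized is

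$$\Phi(x)\equiv J_b(x)-\kappa(\rho,x)=Y_b(x)-\varepsilon\log(x/\rho)+\kappa(1,\rho).\tag{4}$$

It is concave in $\log x$, tends to $-\infty$ as $x\to\infty$, and has $\Phi'(\rho)=J_b'(\rho)\ge0$. Hence its maximum is attained at some $x\ge\rho$, and there $m(x)=\rho$ by (3).

Next, define $\Delta_n(w)$ by

$$\sum_{n\ge0}\Delta_n(w)z^n=\frac1{e^z-z/w}.$$

For $x,w>0$ we have the criterion

$$Y_b(x)=1+\log w\iff\Delta_0(w),\cdots,\Delta_b(w)>0\ \text{ and }\ x=\frac{\Delta_{b-1}(w)}{\Delta_b(w)}.\tag{5}$$

Indeed, write $h(b-n)=x^nd_n$ with $d_0=1$. Rows $1,\cdots,b$ of the equation $M_xh=(xe^{-x}/w)h$ read $d_{n-1}/w=\sum_{k=0}^nd_{n-k}/k!$ for $1\le n\le b$, that is, $d_n=\Delta_n(w)$. Row $0$ adds the condition $h(0)=h(1)$. Finally, only the spectral radius has a positive eigenvector.

*Proof—Claim 1:* For $0<s\le1$, put $a_k(s)\equiv\sum_{i>k}s^i/i!$. Comparing coefficients gives

$$e^{s\zeta}-e^s\zeta=(1-\zeta)\Bigl(1-\sum_{k\ge1}a_k(s)\zeta^k\Bigr).\tag{6}$$

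Let $c_n(s)$ be the coefficient of $\zeta^n$ in the reciprocal of the last factor. It is the sum of the products $a_{k_1}\cdots a_{k_r}$ over all compositions of $n$. By (6), $s^n\Delta_n(se^{-s})=c_0+\cdots+c_n$. Define

$$p(s)\equiv\log\Bigl(1+\frac{c_b(s)}{c_0(s)+\cdots+c_{b-1}(s)}\Bigr),\qquad x(s)\equiv se^{-p(s)}.$$

Then (5) gives $Y_b(x(s))=1+\log s-s$, and (4) becomes

$$\Phi(x(s))=\varepsilon p(s)-\kappa(\rho,s).\tag{7}$$

We need two estimates on $p$. First, $sa_k'(s)\le(k+1+s)a_k(s)\le3ka_k(s)$, and each $c_n$ is nondecreasing. Therefore

$$p(s')\le(s'/s)^{3b}p(s),\qquad s\le s'\le1.\tag{8}$$

Second, $\sum_ka_k(1)=1$, so $c_n(1)$ is a renewal probability and $c_n(s)\le s^{n+1}$ for $n\ge1$. For $s<1$, (6) gives $\sum_nc_n(s)=e^{-s}/(1-s)$. Thus $c_0+\cdots+c_{b-1}\ge(e^{-1}-s^{b+1})/(1-s)$, and

$$p(s)\le3(1-s)s^{b+1}\quad\text{whenever } s^b\le1/30.\tag{9}$$

Fix $\delta>0$, put $s_1=\rho e^{\delta/b}$, and let $\rho^b\to0$. Since $\varepsilon b\le\log\rho^{-b}$, we have $(\varepsilon b)^j\rho^b\to0$ for $j=0,1,2$. By (9), uniformly on $[\rho,s_1]$,

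$$p=o(\varepsilon),\qquad p=o(1/b),\qquad\varepsilon p=o(\rho/b^2).$$

Eventually $x(\rho)<\rho<x(s_1)$, so $\rho=x(s_0)$ for some $s_0\in(\rho,s_1)$. As $s_0=\rho e^{p(s_0)}$, (7) yields

$$J_b(\rho)=\Phi(\rho)=(1+o(1))\,\varepsilon p(s_0).\tag{10}$$

Also $\kappa(\rho,s_1)\ge\rho\delta^2/(2b^2)$, so eventually $\Phi(x(s_1))<0$. By concavity, the maximum of $\Phi$ is attained in $[x(s_0),x(s_1)]$. Now (7) and (8) give $I_b(\rho)\le e^{3\delta}\varepsilon p(s_0)$. Since $I_b\ge J_b$ and $\delta$ is arbitrary, the ratio tends to one.

For fixed $b$ and $\rho\to0$, we have $s_0\sim\rho$ and $p(s_0)\sim s_0^{b+1}/(b+1)!$, so (10) gives the second assertion.

*Claim 2:* By Claim 1, the ratio $I_b/J_b$ is bounded near $\rho=0$. Elsewhere $J_b$ is bounded away from zero, and $I_b(\rho)\le1+\kappa(1,\rho)$ by (4). For $b=1$, direct computation gives

$$J_1(\rho)=\rho-\log(1+\rho),\qquad I_1(\rho)=\rho+(1-\rho)\log(1-\rho).$$

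Both vanish at zero, and $I_1'/J_1'=-(1+\rho)\rho^{-1}\log(1-\rho)$ is increasing. Hence $I_1/J_1$ increases to $1/(1-\log2)$. □

To see why four should appear in Claim 3, think of a critically loaded queue as a Brownian motion on $[0,b]$. With reflection at zero, its overflow rate is $\pi^2/(8b^2)$. If the mean input must stay equal to one, the server cannot idle, and the rate becomes $\pi^2/(2b^2)$. Lemma 1 makes this precise. Lemma 2, a majorization argument, shows that nearby loads give smaller ratios.

Let $q:\mathbb R\to(-\infty,\pi^2)$ be the inverse of the increasing function $q\mapsto-\sqrt q\cot\sqrt q$, and write $Y_b(\infty)\equiv\sup_xY_b(x)$.

*Lemma 1:* As $b\to\infty$, we have $2b^2Y_b(e^{u/b})\to q(u)$ locally uniformly in $u$, and

$$Y_b(1)=\frac{\pi^2}{8(b+1)^2}+O(b^{-4}),\qquad Y_b(\infty)=\frac{\pi^2}{2(b+4/3)^2}+O(b^{-4}).$$

*Proof:* By (6) with $s=1$, the only zero of $e^z-ez$ in the closed unit disc is the double zero at $1$. Hence there is $r_0>1$ such that, for $w$ near $1/e$, the function $e^z-z/w$ has exactly two zeros in $|z|<r_0$ and is bounded away from zero on $|z|=r_0$. Parametrize $w$ by a small real or imaginary $\beta$ through

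$$w=\frac\beta{\sin\beta}e^{-\beta\cot\beta},\qquad\text{so that}\qquad1+\log w=\frac{\beta^2}2+O(\beta^4).\tag{11}$$

The two zeros are $z_\pm=(\beta/\sin\beta)e^{\pm i\beta}$. The residue theorem gives $\Delta_n=w\sum_\pm z_\pm^{-n-1}/(1-z_\pm)+O(r_0^{-n})$. Define $\theta=\beta/3+O(\beta^3)$ by $\tan\theta=1/\beta-\cot\beta$, and put $\psi_n=(n+1)\beta+\theta$. Then

$$\Delta_n(w)=2w\cos\theta\Bigl(\frac{\sin\beta}\beta\Bigr)^{n+1}\frac{\sin\psi_n}\beta+O(r_0^{-n})\tag{12}$$

uniformly in $w$, with the case $\beta=0$ read by continuity.

Take $\beta=O(1/b)$, and if $\beta>0$ assume $\psi_b\le\pi-b^{-3}$. Then $\Delta_0,\cdots,\Delta_b$ are positive for large $b$. For $w\le1/e$ this follows from (6). For $\beta>0$, the main term of (12) is at least a constant times $n$ when $n\le b/2$, and at least a constant times $b^{-2}$ when $b/2\le n\le b$. It therefore dominates the error except for boundedly many $n$, and for these $\Delta_n(w)\to\Delta_n(1/e)\ge1$. By (5) and (12), $Y_b(x)=1+\log w$ at a point

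$$x=\beta\cot\beta-\beta\cot\psi_b+(\text{a term exponentially small in } b).\tag{13}$$

The choice $\beta=\sqrt{q(u)}/b$ gives $x=1+u/b+o(1/b)$. The first assertion follows from (11), the monotonicity of $Y_b$, and the continuity of $q$.

The choices $(b+1)\beta=\pi/2\pm b^{-3}$ give $x=1\pm\beta b^{-3}(1+o(1))$ in (13). These bracket $Y_b(1)$ as claimed.

Finally, the value (11) with $\psi_b=\pi-b^{-3}$ is taken by $Y_b$. The slightly larger value with $\psi_b=\pi+b^{-3}$ is not, because there $\Delta_b<0$. As $Y_b$ is continuous, these two values bracket $Y_b(\infty)$, and for both of them $(b+4/3)\beta=\pi+O(b^{-3})$. □

*Lemma 2:* Let $\mu>0$ and $j\equiv q(-\mu)+\mu^2$. Then $j>0$ and

$$q(d-\mu)-2\mu d+\mu^2<4j,\qquad d\ge0.\tag{14}$$

*Proof:* With $q=q(u)$, the function $U(t)=-\sqrt q\cot(t\sqrt q)$ increases from $-\infty$ to $u$ on $(0,1]$, and $U'=U^2+q>0$. Hence

$$\int_0^\infty\frac{dv}{(u-v)^2+q(u)}=1,\tag{15}$$

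with a denominator that is positive on $[0,\infty)$. In particular $j>0$. Put

$$f(v)\equiv(v-d)^2+2\mu v,\qquad g(v)\equiv v^2/4+2\mu v.$$

Taking $u=-\mu$ in (15) and replacing $v$ by $v/4$ gives $\int_0^\infty dv/(g+4j)=1$. If (14) failed, taking $u=d-\mu$ would give $\int_0^\infty dv/(f+4j)\ge1$.

However, every set $S\subset(0,\infty)$ of finite measure $m$ satisfies

$$\int_Sf\ge\frac{m^3}{12}+\mu m^2=\int_0^mg,$$

strictly so if $m>2d$. With $S=\{f<c\}$ we get $\int[c-f]^+\le\int[c-g]^+$ for all $c$, strictly for large $c$. Integrate this against $2(c+4j)^{-3}dc$, using

$$\int_0^\infty\frac{2[c-a]^+}{(c+4j)^3}\,dc=\frac1{a+4j},\qquad a\ge0.$$

The result is $\int dv/(f+4j)<1$, a contradiction. □

*Proof of Claim 3:* Put $\Lambda_b\equiv Y_b(\infty)/Y_b(1)$. By Lemma 1, $\Lambda_b=4-8/(3b)+O(b^{-2})$. Letting $\rho\uparrow1$ in (4) shows that $C_b\ge\Lambda_b$. We prove equality for large $b$.

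Otherwise there is a sequence $b\to\infty$, with loads $\rho$ depending on $b$, such that $I_b(\rho)>\Lambda_bJ_b(\rho)$. We may assume that $b\varepsilon\to\mu\in[0,\infty]$. The case $\mu=\infty$ contradicts Claim 1.

If $0<\mu<\infty$, then (4) and Lemma 1 give $2b^2J_b(\rho)\to j$ and

$$2b^2\Phi(\rho e^{d/b})\to q(d-\mu)-2\mu d+\mu^2$$

locally uniformly in $d\ge0$. For large $b$, the left side is at most $\pi^2+\mu^2+1-\mu d$ for every $d\ge0$. Hence $2b^2I_b(\rho)$ converges to the maximum of the right side, which is attained. By Lemma 2, $\lim I_b(\rho)/J_b(\rho)<4$, a contradiction.

Suppose that $\mu=0$. As a concave function of $\log x$, $Y_b$ has slope on $[-1/b,0]$ at most that of its chord over $[-2/b,-1/b]$. This is $O(1/b)$ by Lemma 1. Thus, for some constant $A$ and large $b$,

$$J_b(\rho)\ge Y_b(\rho)\ge Y_b(1)-A\varepsilon/b.$$

Eventually $\kappa(1,\rho)\le\varepsilon/b$ and $\Lambda_b\le5$. For $d\ge d_0\equiv5A+1$, (4) then gives

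$$\Phi(\rho e^{d/b})\le Y_b(\infty)-5A\varepsilon/b\le\Lambda_bJ_b(\rho).$$

For $0\le d\le d_0$ we have $2b^2\Phi(\rho e^{d/b})\le q(d_0)+o(1)$, whereas $2b^2\Lambda_bJ_b(\rho)\to\pi^2>q(d_0)$. So $I_b(\rho)\le\Lambda_bJ_b(\rho)$ eventually, again a contradiction. □

## III. Output Queues Considered Jointly

We use the model of [5]. In each slot, input $k$ receives a cell with probability $\lambda_k$, and this cell is addressed to output $\ell$ with probability $r_{k\ell}$. All choices are independent across inputs and slots. We write $\mathbf R=(r_{k\ell})$ and always assume that the loads $\rho_\ell\equiv\sum_k\lambda_kr_{k\ell}$ lie in $(0,1)$.

If $\xi_t^\ell$ cells reach output $\ell$ in slot $t$ and the switch starts empty, then

$$Q_t^\ell=[Q_{t-1}^\ell-1]^++\xi_t^\ell=\max_{1\le s\le t}\bigl(\xi_s^\ell+\cdots+\xi_t^\ell-(t-s)\bigr).\tag{16}$$

The queue vector converges in distribution to $(Q^1,\cdots,Q^L)$. By monotonicity in the initial state, $\mathbf P[\tau_b>T]$ is submultiplicative in $T$, so $\Gamma_b$ is well defined.

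The indicators that input $k$ sends a cell to output $\ell$ in slot $t$ are negatively associated [4]. Consequently, for decreasing events which concern distinct outputs, the joint probability is at most the product of the probabilities.

Define

$$E_T\equiv\{\alpha\in\mathbb N^T:\alpha_s+\cdots+\alpha_t\le t-s+b,\ 1\le s\le t\le T\},$$

and let $F_T$ be the larger set defined by the constraints with $t=T$ only. By (16), $\tau_b>T$ means that the batch vector of every output lies in $E_T$. Likewise, $\max_\ell Q_T^\ell\le b$ means that every such vector lies in $F_T$.

We shall use the following published facts.

1) If $G$ is the set of integer points of an integral polymatroid and $N\ge\max_{\alpha\in G}|\alpha|$, then $B=\{(N-|\alpha|,\alpha):\alpha\in G\}$ is M-convex [9, Sec. 4.7].
2) If $B$ is M-convex, then $\sum_{\gamma\in B}z^\gamma/\gamma!$ is Lorentzian. Nonnegative linear substitutions preserve this property, and Lorentzian polynomials are strongly log-concave [2, Ths. 3.10, 2.10, 2.30].
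3) If $f$ is strongly log-concave and homogeneous of degree $N$ in $N$ variables, then its coefficient of $y_1\cdots y_N$ is at least $\frac{N!}{N^N}\inf_{y>0}f(y)/(y_1\cdots y_N)$ [3, Th. 3.5].

The next lemma applies the capacity method of [1], [3] to the switch.

*Lemma 3:* Let $G$ be $E_T$ or $F_T$. For each $\ell$, let $\nu_\ell$ be a distribution on $G$ under which every coordinate has mean $\rho_\ell$. Then

$$\mathbf P\bigl[(\xi_1^\ell,\cdots,\xi_T^\ell)\in G\text{ for all }\ell\bigr]\ge\exp\Bigl(-\sum_\ell H_{\rho_\ell}(\nu_\ell)\Bigr).$$

*Proof:* By Hall's theorem, $\alpha\in E_T$ exactly when the cells can be assigned distinct slots, each of the $\alpha_t$ cells of type $t$ receiving a slot in $[t,t+b-1]$. The same holds for $F_T$ with the intervals $[t,T+b-1]$. Thus $G$, and with it $G^L$, is the set of integer points of a transversal polymatroid. For a large $N>KT$, form $B$ from $G^L$ as in Fact 1. Its coordinates $j$ are $0$ and the pairs $(\ell,t)$.

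Let $i$ run over the $KT$ pairs $(k,t)$ and over $N-KT$ dummy indexes. Put $p_{ij}=\lambda_kr_{k\ell}$ if $i=(k,t)$ and $j=(\ell,t)$. Put $p_{ij}=0$ for all other $j\ne0$, and choose $p_{i0}$ so that $\sum_jp_{ij}=1$. The column sums are $m_{(\ell,t)}=\rho_\ell$ and $m_0=N-T\sum_\ell\rho_\ell$. Set

$$z_j(y)\equiv\sum_ip_{ij}y_i,\qquad f(y)\equiv\sum_{\gamma\in B}\frac{z(y)^\gamma}{\gamma!}.$$

The probability $P$ to be bounded is the coefficient of $y_1\cdots y_N$ in $f$.

Let $\alpha$ have law $\nu=\nu_1\otimes\cdots\otimes\nu_L$, and put $\gamma=(N-|\alpha|,\alpha)$, so that $\mathbf E\gamma_j=m_j$. Two applications of Jensen's inequality give

$$\log f(y)\ge\sum_jm_j\log z_j(y)-\mathbf E[\log\gamma!+\log\nu(\alpha)],$$

$$\sum_jm_j\log z_j(y)\ge\sum_jm_j\log m_j+\sum_i\log y_i.$$

Facts 2 and 3 now yield

$$\log P\ge\Bigl\{\log\frac{N!}{N^N}+m_0\log m_0-\mathbf E\log(N-|\alpha|)!\Bigr\}+T\sum_\ell\rho_\ell\log\rho_\ell-\mathbf E[\log\alpha!+\log\nu(\alpha)].$$

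As $N\to\infty$, the term in braces is $m_0\log(m_0/N)+o(1)$, which tends to $-T\sum_\ell\rho_\ell$. The right side therefore tends to $-\sum_\ell H_{\rho_\ell}(\nu_\ell)$. □

## IV. Comparison Results and Multidimensional Bounds

We treat the time to overflow and the equilibrium queue sizes in turn. One example serves for both.

*Example:* Fix a rational $\rho\in(0,1)$, an integer $n\ge1$ with $n\rho$ an integer, and $K>n\rho$. The switch has $K$ inputs of rate one. It has $n$ *main* outputs of load $\rho$, and $K^3$ *light* outputs which share the remaining load $K-n\rho$ equally. Two routing matrices give these loads.

- Under $\mathbf R^-$, all rows are identical. This is the worst case of [5] at every output.
- Under $\mathbf R^*$, the first $n\rho$ inputs choose uniformly among the main outputs, and the others choose uniformly among the light outputs.

Under $\mathbf R^*$, the first $n\rho$ inputs and the main outputs form a switch of their own, which we call the *core*. It receives exactly $n\rho$ cells in every slot, so it cannot avoid overflow through a general lull in arrivals.

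*Problem 1 (Time to overflow):* We begin with a bound that allows arbitrary input rates.

*Theorem 2:* For all input rates and routing matrices with loads in $(0,1)$, and all $b,T\ge1$,

$$\mathbf P[\tau_b>T]\ge\exp\Bigl(-T\sum_\ell I_b(\rho_\ell)\Bigr).$$

Consequently,

$$\Gamma_b\le\sum_\ell I_b(\rho_\ell)\le C_b\sum_\ell J_b(\rho_\ell).\tag{17}$$

*Proof:* Fix an output, with load $\rho$, and let $x$ maximize (4), so that $m(x)=\rho$. Let $X_0,\cdots,X_T$ be the stationary twisted chain (2), and let $\nu$ be the law of its $T$ batches. Each batch has mean $\rho$. These batches cause no overflow from $X_0$, hence none from the empty state, so $\nu$ is carried by $E_T$.

Given $X_0$, their likelihood ratio with respect to i.i.d. Poisson batches of mean $x$ is $e^{TJ_b(x)}h(X_T)/h(X_0)$. Stationarity and the convexity of relative entropy give

$$H_\rho(\nu)\le TJ_b(x)+T\bigl(\rho\log(x/\rho)-x+\rho\bigr)=TI_b(\rho).$$

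Now apply Lemma 3. □

*Theorem 3:* Fix $b\ge1$.

1) The overflow rate of the core, and hence $\Gamma_b(\mathbf R^*)$, is at least $nI_b(\rho)-1-\frac12\log n$. On the other hand, $\Gamma_b(\mathbf R^-)\to nJ_b(\rho)$ as $K\to\infty$.
2) As bounds on $\Gamma_b$, neither expression in (17) can be improved: $I_b$ cannot be lowered at any rational load, and $C_b$ cannot be lowered.
3) We have $\lim_{K\to\infty}C_{b,K}=C_b$.

*Proof—Claim 1:* Fix $x>0$. In each slot, the batches of the core are distributed as $n$ independent Poisson rv's of mean $x$, conditioned to have sum $n\rho$. By Stirling's bound, the conditioning event has probability

$$e^{-n\kappa(\rho,x)}\frac{(n\rho)^{n\rho}e^{-n\rho}}{(n\rho)!}\ge\frac{e^{-n\kappa(\rho,x)}}{e\sqrt n}.$$

Removing the conditioning in each slot shows that the overflow rate is at least $n(J_b(x)-\kappa(\rho,x))-1-\frac12\log n$. It remains to optimize over $x$.

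Under $\mathbf R^-$, the transition matrix of the main queues, restricted to $\{0,\cdots,b\}^n$, converges to $M_\rho^{\otimes n}$. Their overflow rate therefore tends to $nJ_b(\rho)$. Given all arrivals at the main outputs, the probability that no light output receives two cells in one slot, up to time $T$, is at least $(1-1/K)^T$. So the light outputs add at most $-\log(1-1/K)$ to the rate.

*Claim 2:* Let $n\to\infty$ in the bound for the core. Rational loads suffice to approach $C_b$, because $J_b$ is continuous and $I_b$ is lower semicontinuous.

*Claim 3:* In the same way, Claim 1 gives $\liminf_KC_{b,K}\ge C_b$.

For the converse, let $J_b^K(\rho)$ be the overflow rate of one queue with binomial $(K,\rho/K)$ batches. For any switch with $K$ equally loaded inputs, negative association gives $\Gamma_b(\mathbf R^-)\ge\sum_\ell J_b^K(\rho_\ell)$. In view of (17), it suffices to prove that

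$$\liminf_{K\to\infty}\ \inf_{0<\rho<1}\frac{J_b^K(\rho)}{J_b(\rho)}\ge1.\tag{18}$$

For each $\delta>0$, the ratio tends to one uniformly on $[\delta,1]$, by continuity of the spectral radius. Since a batch of $b+1$ cells always causes overflow, we also have

$$J_b^K(\rho)\ge\binom K{b+1}\Bigl(\frac\rho K\Bigr)^{b+1}(1-\rho).$$

Use this for $\rho\le\delta$, together with $J_b(\rho)\sim\rho^{b+1}/(b+1)!$ from Theorem 1. Letting $K\to\infty$ and then $\delta\to0$ proves (18). □

Theorems 1 and 3 together establish (1).

*Problem 2 (Equilibrium):* We now turn to the rv's $Q^1,\cdots,Q^L$, whose marginals are the ones compared in [5].

*Theorem 4:* There are absolute constants $c_*,C_*>0$ with the following properties.

1) For all input rates and routing matrices with loads in $(0,1)$, and all $b\ge1$,
$$\mathbf P\bigl[\max_\ell Q^\ell\le b\bigr]\ge\exp\Bigl(-\sum_\ell\frac{C_*}{b(1-\rho_\ell)}\Bigr).$$
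2) In the Example, assume $b(1-\rho)\le c_*$. For the core, and hence under $\mathbf R^*$,
$$\mathbf P\bigl[\max_\ell Q^\ell\le b\bigr]\le\exp\Bigl(-\frac{c_*n}{b(1-\rho)}\Bigr),$$
whereas under $\mathbf R^-$,
$$\liminf_{K\to\infty}\mathbf P\bigl[\max_\ell Q^\ell\le b\bigr]\ge\Bigl(\frac{b(1-\rho)}2\Bigr)^n.$$

*Proof:* We reverse time and write $S_t$ for the sum of the first $t$ batches at an output. The constraints defining $F_T$ become $S_t<t+b$ for $t\le T$. The equilibrium event is obtained by imposing them for all $t$.

*Claim 1:* We may assume that all loads are at least $1/2$. Indeed, adding inputs to achieve this only lengthens the queues, and it changes $1/(1-\rho_\ell)$ by a factor of at most two. Below, $A_0,A_1,A_2$ are absolute constants.

Fix $\rho\in[1/2,1)$. We first show that for all integers $m,d\ge1$ there is a law $\nu$ on $\mathbb N^d$ with coordinate means $\rho$ such that

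$$|S_t-\rho t|<m\quad(t\le d)\quad\text{almost surely},\qquad H_\rho(\nu)\le A_2d/m^2.\tag{19}$$

We use the standard small-ball estimate for a unit Poisson process $\mathcal N$:

$$\mathbf P\bigl[|\mathcal N(s)-s|\le a\text{ for all }s\le N\bigr]\ge e^{-A_1(1+N/a^2)},\qquad a\ge A_0.$$

It follows from Donsker's theorem by requiring the centered process to return to $[-a/2,a/2]$ at the multiples of $a^2$; see also [8].

If $m<3A_0$, take $S_t=\lfloor\rho t+U\rfloor$ with $U$ uniform on $[0,1)$. The batches are zero or one, and each of these values has Poisson probability at least $e^{-2}$. Thus $H_\rho(\nu)\le2d$, which gives (19).

If $m\ge3A_0$, condition $N$ i.i.d. Poisson rv's of mean $\rho$ on the event that $|S_t-\rho t|\le m/3$ for all $t\le N$. The resulting law has relative entropy at most $A_1(1+9N/m^2)$. Select uniformly one of the $N-d+1$ windows of $d$ consecutive coordinates. The partial sums in this window differ from $\rho t$ by at most $2m/3$, and its coordinate means tend to $\rho$ as $N\to\infty$.

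The windows split into $d$ families of disjoint windows. Relative entropy with respect to a product law is convex, and superadditive over disjoint windows. So the law of the selected window has relative entropy at most $dA_1(1+9N/m^2)/(N-d+1)$. These laws live on a fixed finite set, and any limit point satisfies (19).

Now put $t_j=\lfloor(2^{j+1}-2)b/\varepsilon\rfloor$ for $j\ge0$. Fill the blocks $(t_j,t_{j+1}]$ independently, using (19) with $m=2^jb$. For $t$ in block $j$,

$$S_t-\rho t<(2^{j+1}-1)b\le b+\varepsilon t,$$

so $S_t<t+b$. Block $j$ has length at most $3\cdot2^jb/\varepsilon$. Hence the first $T$ coordinates have relative entropy at most $6A_2/(b\varepsilon)$, whatever $T$. Apply Lemma 3 with $G=F_T$ and let $T\to\infty$.

*Claim 2:* In the core, the slacks $Z_t^\ell\equiv t+b-1-S_t^\ell$ have the deterministic sum $n(b-1+\varepsilon t)$. If $t\le b/\varepsilon$ and all slacks are nonnegative, then at least $n/2$ of them are at most $4b$.

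Put $d=Ab^2$, where $A$ is a large absolute integer, and assume $Ab\varepsilon\le1/2$. The number of cells reaching a main output in the next $d$ slots is binomial, with mean $\rho d$ and variance $\rho d(1-1/n)\ge Ab^2/4$. A slack of at most $4b$ becomes negative if this number exceeds its mean by $5b$. By the Berry–Esseen theorem, this has probability at least $1/3$ when $A$ is large.

By negative association, the conditional probability that all slacks remain nonnegative at time $t+d$ is at most $(2/3)^{n/2}$. Apply this at the times $t=0,d,2d,\cdots$ not exceeding $b/\varepsilon$. There are at least $1/(Ab\varepsilon)$ of them, and the upper bound follows.

Under $\mathbf R^-$, the main queues converge jointly in equilibrium to $n$ independent queues with Poisson batches. Convergence over a finite horizon is clear. The remaining times are controlled, uniformly in $K$, by the Chernoff bound $\mathbf P[S_t\ge t]\le e^{-t\kappa(1,\rho)}$.

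For the Poisson queue, $\rho^{t-S_t}$ is a supermartingale, since $\rho e^{1-\rho}\le1$. The maximal inequality gives $\mathbf P[Q\le b]\ge1-\rho^b\ge b\varepsilon/2$.

Finally, a light output has load $\rho'\le K^{-2}$, and its equilibrium queue satisfies

$$\mathbf P[Q\ge2]\le\mathbf E[Q-1]^+=\frac{\mathbf E[\xi(\xi-1)]}{2(1-\rho')}=O(K^{-4}).$$

The $K^3$ light outputs are therefore negligible as $K\to\infty$. □

In sum, the matrix selected by majorization is the worst at each output, but it need not be the worst for the switch. With many inputs and large buffers, it can understate the overflow rate by a factor approaching four, and by no more. In equilibrium, it can understate $-\log\mathbf P[\max_\ell Q^\ell\le b]$ by a factor that tends to infinity as $b(1-\rho)\to0$.
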